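# Annealing through the Metropolis Filter with a Cyclical Balancing Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

The automatic cyclical sampler of Pynadath et al. (2024) varies a step size $\alpha$ and a balancing parameter $\beta$, using $\beta$ to keep the acceptance rate high. We ask what a schedule of $\beta$ does to a chain that is far from equilibrium. We show that it can perform simulated annealing, although every step is Metropolis-corrected for the final target. Our setting is Ising models with bounded interactions that satisfy a weak log-Sobolev inequality along the temperature path. For an explicit schedule, with high probability the chain tracks inverse temperature $2\beta$ and no proposal is rejected while $\beta$ moves. From a uniform start, one cycle of $\lceil d^{1/3}\log^4 d\rceil$ steps gives superpolynomially small total variation error. The gain can be exponential: for each $\eta>0$, we construct such a target on which every schedule with $\beta\in[\eta,1-\eta]$ needs $e^{\Omega(d)}$ steps, whatever its step sizes, with or without Metropolis corrections.

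## 1 Introduction

Gradient-based samplers update many coordinates of a discrete state at once and correct the result with a Metropolis filter. Pynadath et al. (2024) cycle two parameters of the proposal. In their design the step size drives exploration, while the balancing parameter maximizes the acceptance rate at stationarity.

Stationarity hides a second role of the balancing parameter. It multiplies the gradient, so the proposal with parameter $\beta$ is the Langevin proposal for the tempered distribution $\pi^{2\beta}$. One might expect the filter to remove this tempering, since it makes every step reversible for $\pi$. *Can a balancing schedule anneal while the filter stays on?*

We show that it can. The filter essentially checks whether the energy is moving toward its value under $\pi$, and suitably paced annealing passes this check at every step. Our contributions are the following.

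- We give a schedule along which the adjusted chain coincides, with high probability, with the unadjusted annealed chain. Every kernel preserves $\pi$, so the cycle can be repeated without bias.
- We prove convergence in $\tilde O(d^{1/3})$ steps from a cold start, under an assumption that allows metastable states.
- We prove an exponential separation from every schedule that keeps $\beta$ away from $0$ and $1$. The lower bound allows arbitrary step sizes and unadjusted burn-in.

## 2 Related Work

**Gradient-based Discrete Sampling.** The proposal descends from Zanella (2020), Grathwohl et al. (2021) and Zhang et al. (2022), whose DMALA is the case $\beta=1/2$. Sun et al. (2023) let $\beta$ range over $(0,1)$. Pynadath et al. (2024) cycle it within $[1/2,1)$ and prove a convergence rate that is exponentially small in $d$ on the hypercube. Sun et al. (2022) find that about $d^{2/3}$ flips per step are optimal for product targets at stationarity. Gissler et al. (2026) prove Wasserstein contraction under Dobrushin-type conditions.

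**Cold Starts.** Far from equilibrium, the filter can force Langevin samplers to take small steps (Christensen et al., 2005; Lee et al., 2021). A standard remedy is an unadjusted first phase (Altschuler and Chewi, 2024; Zhang et al., 2026), which Pynadath et al. also use in their burn-in. We keep the filter on throughout.

**Annealing.** Wang et al. (2024) analyze cyclical MCMC as tempering whose kernels preserve different distributions, and show that it can be biased. Tempered transitions (Neal, 1996) and parallel tempering (Liang et al., 2025) remove such bias with additional accept/reject steps.

The closest guarantee is that of Huang et al. (2024): ordinary simulated annealing samples in polynomial time under weak Poincaré inequalities along the temperature path. See also He et al. (2026) and Hou et al. (2026). Our assumption is a stronger, log-Sobolev version of theirs (Cattiaux et al., 2007), and gives a sublinear number of gradient steps. We know of no earlier guarantee in which annealing is carried out by single Langevin steps that all preserve the final target.

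## 3 Preliminaries

### 3.1 Problem Definition

Let $\Theta=\{-1,1\}^d$ and
$$U(x)=\tfrac12x^\top Jx+h^\top x,\qquad H(x)=\nabla U(x),\qquad \pi_b\propto e^{bU},$$
where $J$ is symmetric with zero diagonal. The target is $\pi=\pi_1$, and $\pi_0$ is uniform.

Write $x^i$ for $x$ with coordinate $i$ flipped, and define
$$\mathrm{Lip}(F)=\max_{x,i}|F(x)-F(x^i)|,\qquad \mathcal E_\mu(f)=\mathbb E_\mu\sum_i\big(f(x)-f(x^i)\big)^2 .$$
We use the Rényi divergence $R(\mu\|\nu)=\log\sum_x\mu(x)^2/\nu(x)$, also when $\mu$ has mass less than one.

### 3.2 Parameterized Proposals

The proposal of Pynadath et al. is
$$Q(x,y)\propto\exp\Big(\beta\nabla U(x)^\top(y-x)-\frac{\|y-x\|^2}{2\alpha}\Big).$$
Put $\lambda=e^{-2/\alpha}$ and $b=2\beta$, and call this kernel $Q_b$. It flips coordinates independently, with odds $w_i=\lambda e^{-bx_iH_i(x)}$ and probabilities $p_i=w_i/(1+w_i)$. With $\ell_b=\sum_i\log(1+w_i)$, direct expansion gives
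$$e^{bU(x)+\ell_b(x)}Q_b(x,y)=\exp\big(\beta h^\top(x+y)+x^\top(\beta J+I/\alpha)y-d/\alpha\big).\tag{1}$$
The right side is symmetric, so $Q_b$ is reversible for $\tilde\pi_b\propto e^{bU+\ell_b}$. Zhang et al. (2022) observed this for $b=1$.

The Metropolis filter for $\pi$ therefore accepts a move $x\to y$ with probability
$$\min\big\{1,\ \exp\big((1-b)\Delta U-\Delta\ell_b\big)\big\},\qquad \Delta F=F(y)-F(x).\tag{2}$$

## 4 Annealing with the Balancing Parameter

### 4.1 Motivating Example: A Latch

Let $d=qn$. Divide the spins into a *latch* of $n$ spins with mean $m$ and a *driver* of $d-n$ spins with mean $u$. For large constants $q$ and $K$, take
$$U=K\Big[2(d-n)u+n\big(\tfrac12m^2+m(4.5u-4)\big)\Big],\tag{3}$$
dropping the constant diagonal terms of $m^2$.

The latch is a ferromagnet in the field $4.5u-4$, which is negative at the start and positive at equilibrium. Informally, after a sudden quench the latch freezes at $m\approx-1$ before the driver moves. Under slow cooling, the driver reverses the field while the latch is still disordered, and the latch settles at the correct value $m\approx1$.

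### 4.2 Why the Filter Can Accept Annealing

For small $\lambda$, the first term in (2) dominates. When $b<1$, moves that raise $U$ pass the filter, and when $b>1$, moves that lower $U$ pass. In either case this is the direction in which annealing toward $b=1$ moves the energy.

The schedule must be slow enough for the chain to track $\pi_b$. It must also be fast enough for the energy drift of each step to exceed that step's fluctuation. The following schedule does both.

### 4.3 Cyclical Balancing Schedule

Fix $b_0\ge0$ with $b_0\ne1$, and start from $X_0\sim\pi_{b_0}$. With $\Lambda=\log d$, set
$$\lambda=d^{-1/3}\Lambda^{-1},\qquad\gamma=\Lambda^{-1/4},\qquad\epsilon_*=d^{-1/3}\Lambda^{3/2},\qquad s=\lceil d^{1/3}\Lambda^4\rceil .$$
The step size is constant. Step $k$ proposes from $Q_{b_k}$ and applies (2), where
$$2\beta_k=b_k=1-(1-b_0)(1-\gamma)(1-\gamma\lambda)^{k-1},\qquad 1\le k\le N.\tag{4}$$
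Here $N=O(d^{1/3}\Lambda^{9/4})$ is the last index at which $\epsilon_k:=|1-b_k|$ is at least $\epsilon_*$. We take $\beta_k=1/2$ for $N<k\le s$, and then repeat the cycle.

For $b_0=0$, the start is uniform and $\beta$ rises to $1/2$. For $b_0=2$, $\beta$ falls from just below $1$ to $1/2$, as in the schedules of Pynadath et al.

## 5 Theoretical Analysis

Let $\mathcal I$ be the closed interval between $b_0$ and $1$. We make two assumptions.

**Assumption 5.1.** $|h_i|+\sum_j|J_{ij}|\le B$ for all $i$, and $\|h\|^2+\|J\|_F^2\ge d/B$.

**Assumption 5.2.** There are $L,\rho>0$ such that, for all $b\in\mathcal I$ and all $f$,
$$\mathrm{Ent}_{\pi_b}(f^2)\le L\,\mathcal E_{\pi_b}(f)+e^{-\rho d}\|f\|_\infty^2 .$$

The last term permits traps of exponentially small mass. Theorem 6.1 shows that the latch satisfies both assumptions.

Constants $c,C>0$ depend only on $B,L,\rho,b_0$, and $d$ is large in terms of these. "With high probability" (w.h.p.) means with failure probability at most $e^{-c\Lambda^{3/2}}$, which survives polynomially many union bounds. We repeatedly use
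$$\lambda^3d=\Lambda^{-3},\qquad\lambda\gamma^2\epsilon_*^2d=\Lambda^{3/2},\qquad\lambda=o(\gamma\epsilon_*).\tag{5}$$

**A Single Balancing Parameter.** We first control one unadjusted step. For $g>0$, let
$$\Gamma_g(x)=\sum_i\big(1-g(x^i)/g(x)\big)_+^2 .$$

**Lemma 5.3.** For $b\in\mathcal I$ and nonzero $f\ge0$, we have pointwise
$$Q_b(f^2)\ge(Q_bf)^2\exp\big(c\lambda\,\Gamma_{Q_bf}\big).$$

**Lemma 5.4.** Let $b,b'\in\mathcal I$ with $\delta=|b-b'|\le\lambda$. Let $\mu$ have mass in $[3/4,1]$ and satisfy $R(\mu\|\tilde\pi_b)\le\rho d/8$. Removing mass at most $e^{-\rho d/8}$ from $\mu Q_b$ gives a measure $\mu'$ with
$$(1+c\lambda)\,R(\mu'\|\tilde\pi_{b'})\le R(\mu\|\tilde\pi_b)+C(\lambda^3+\delta^2/\lambda)\,d .$$

Both lemmas are proved in Appendix A. They are discrete counterparts of the reverse log-Sobolev inequality (Bakry et al., 2014) and of the Rényi analysis of Vempala and Wibisono (2019).

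**A Moving Balancing Parameter.** Let $\bar X_k$ be the chain that follows (4) without the filter, and let $\sigma=\mathrm{sign}(1-b_0)$. Lemma 5.4 bounds the size of its energy drift but leaves the sign undetermined. The next lemma determines the sign.

**Lemma 5.5.** W.h.p., for all $1\le k\le N$,
$$\sigma\,(Q_{b_k}U-U)(\bar X_{k-1})\ge c\lambda\gamma\epsilon_kd .$$

The proof, in Appendix B, writes the drift as a sum of responses to past changes of $b$. As in the fluctuation–dissipation relation (Kubo, 1966), each response is an equilibrium autocorrelation up to a small error. These autocorrelations are nonnegative because $Q_b$ is positive semidefinite.

**Theorem 5.6.** Under Assumptions 5.1 and 5.2, the Metropolis-adjusted chain $X_k$ of Section 4.3 has the following properties.

i. W.h.p., each of the first $N$ proposals has acceptance probability exactly $1$.

ii. For each $1\le k\le N$ and each $F$ with $\mathrm{Lip}(F)\le1$, w.h.p.
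$$|F(X_{k-1})-\mathbb E_{\pi_{2\beta_k}}F|\le C\gamma\epsilon_kd .$$

iii. For every $k\ge s$,
$$\|\mathrm{Law}(X_k)-\pi\|_{TV}\le\exp(-c\log^{3/2}d).$$

Parts i and ii are proved in Appendix B, and part iii in Appendix C. The schedule depends only on $d$ and $b_0$, and each step costs one evaluation of $U$ and $\nabla U$.

## 6 Comparison with Other Schedules

### 6.1 Cooling from a Uniform Start

**Theorem 6.1.** For every $\eta\in(0,1/2]$ there are $q$, $K$ and $c>0$ such that the following hold for the target (3), a uniform start, and all large $d=qn$.

i. Assumptions 5.1 and 5.2 hold on $[0,1]$ with constants independent of $d$. Hence the schedule of Section 4.3 converges in $\lceil d^{1/3}\log^4d\rceil$ steps.

ii. Take any step sizes $\alpha_k\in(0,\infty]$ and any $\beta_k\in[\eta,1-\eta]$, and apply the filter at any subset of the steps. These choices may depend on the past. Then
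$$\|\mathrm{Law}(X_k)-\pi\|_{TV}\ge1-e^{-cd}\qquad\text{for all }k\le e^{cd}.$$

The proof is in Appendix D. With $\eta=0.05$, part ii covers DMALA, its unadjusted version, and every schedule in the default range $\beta\in[0.5,0.95]$ of Pynadath et al.

### 6.2 Heating from an Overconcentrated Start

A falling balancing schedule also helps. Take $U=\sum_ix_i$ and $b_0=2$. Product measures with bounded fields satisfy Assumption 5.2, so Theorem 5.6 gives $\tilde O(d^{1/3})$ steps with $\beta\in[1/2,1)$.

Now fix $\beta=1/2$ and keep the filter on. For $0<\lambda\le1$, concavity gives $\log\frac{1+\lambda e}{1+\lambda/e}\ge\lambda$. By (2), a move that adds $t>0$ negative spins is accepted with probability at most $e^{-\lambda t}$. The expected number added in one step is thus at most $\min(\lambda d,1/\lambda)\le\sqrt d$.

The fraction of negative spins must rise from $1/(1+e^4)$ to $1/(1+e^2)$, so every step size schedule needs $\Omega(\sqrt d)$ steps. This is the discrete form of the obstruction found by Christensen et al. (2005).

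## 7 Conclusion and Limitations

Away from equilibrium, the balancing parameter acts as an inverse temperature, and the Metropolis filter lets a suitably paced annealing schedule through unchanged. Scheduling $\beta$ can therefore give an exponential gain that scheduling $\alpha$ cannot.

Our results concern quadratic energies with bounded row sums and starts of the form $\pi_{b_0}$. They do not address temperature paths through a phase transition, or several separated modes of comparable mass. The analysis is asymptotic, its constants may be large, and we report no experiments. We do not prove that the exponent $1/3$ is optimal among schedules. The target in Theorem 6.1 depends on $\eta$, and we do not know whether a single target defeats the whole range $[1/2,1)$.

## Appendix A: Estimates for One Step

Let $A_{ij}=\mathbf 1_{i=j}+|J_{ij}|$. This matrix is symmetric with bounded row sums. By Assumption 5.1,
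$$c\lambda\le p_i\le C\lambda,\qquad\mathrm{Lip}(U)\le C,\qquad\mathrm{Lip}(\ell_b)+\mathrm{Lip}(\partial_b\ell_b)\le C\lambda .$$
Since $\pi_b(x^i)\le C\pi_b(x)$, charging each edge to the endpoint where $g$ is larger gives
$$\mathcal E_{\pi_b}(g)\le C\,\mathbb E_{\pi_b}[g^2\Gamma_g].\tag{6}$$
For $g\ge0$ and any probability measure, Jensen's inequality gives
$$\mathrm{Ent}(g^2)\ge\|g\|_2^2\log\big(\|g\|_2^2/\|g\|_1^2\big)\ge\mathrm{Var}(g).\tag{7}$$

Suppose that flipping coordinate $j$ changes $F$ by at most $c_j\le1$. Then, for $Y\sim Q_b(x,\cdot)$,
$$\log\mathbb E\,e^{F(Y)-Q_bF(x)}\le C\lambda\sum_jc_j^2 .\tag{8}$$
Indeed, the $j$th Doob martingale increment is bounded by $c_j$ and has conditional variance at most $p_jc_j^2$, and $e^t\le1+t+t^2$ on $[-1,1]$.

### A.1 Concentration

**Lemma A.1.** Let $b\in\mathcal I$ and $\mathrm{Lip}(F)\le1$.

(a) For $|t|\le c$, $\ \log\mathbb E_{\pi_b}e^{t(F-\mathbb E_{\pi_b}F)}\le1+Ct^2d$.

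(b) For every probability $\omega$, $\ |\mathbb E_\omega F-\mathbb E_{\pi_b}F|\le C\sqrt{d\,(1+\mathrm{KL}(\omega\|\pi_b))}$.

(c) If probabilities $\omega,\omega'$ have $a$-Lipschitz log-densities with respect to $\pi_b$, where $\lambda\le a\le c$, then $\mathrm{KL}(\omega\|\omega')\le R(\omega\|\omega')\le Ca^2d$.

(d) If $R(\mu\|\tilde\pi_b)\le r^2d$ and $r\ge\lambda$, then $\mu(|F-\mathbb E_{\tilde\pi_b}F|>Crd)\le e^{-r^2d}$. The same holds with $\mathbb E_{\pi_b}F$ as the center.

*Proof.* Center $F$ under $\pi_b$, so that $|F|\le d$.

(a) We follow Herbst's argument. Let $\psi(t)=\log\mathbb Ee^{tF}\ge0$. Assumption 5.2 with $f^2=e^{tF}$ gives, for $d^{-2}\le t\le\min(1,\rho/2)$,
$$t\psi'-\psi\le Ct^2d+e^{-\rho d/2}\le C't^2d .$$
Hoeffding's lemma gives $\psi(t)\le t$ for $0\le t\le d^{-2}$. Integrate $(\psi/t)'$, and repeat for $-F$.

(b) Entropy duality gives $t|\mathbb E_\omega F|\le\mathrm{KL}+1+Ct^2d$. Take $t=\sqrt{(1+\mathrm{KL})/d}$ if this is at most $c$. Otherwise use $|F|\le d$.

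(c) Let $G,G'$ be the log-densities. Under $\pi_b$, Jensen's inequality gives $\mathbb EG\le0$, and (a) gives $\mathbb EG'\ge-Ca^2d$. Now apply (a) to $R=\log\mathbb Ee^{2G-G'}$.

(d) By (c) and two applications of Cauchy–Schwarz, every set $\mathcal A$ satisfies $\mu(\mathcal A)\le e^{Cr^2d}\pi_b(\mathcal A)^{1/4}$. By (a) and $|F|\le d$, we have $\pi_b(|F|>td)\le2e^{1-ct^2d}$ for all $t>0$. Take $t=Cr$. The two centers differ by at most $C\lambda d$, by (b) and (c). ∎

### A.2 Proof of Lemma 5.3

Fix $x$, let $g=Q_bf$, and put $Z_i(y)=Q_b(x^i,y)/Q_b(x,y)$. This ratio is a product over coordinates. Its $i$th factor is at most $C/\lambda$, and for $j\ne i$ its $j$th factor is $e^{O(|J_{ij}|)}$. Hence flipping $y_j$ changes $\lambda Z_i$ by at most $CA_{ij}$.

Let $t_i=(1-g(x^i)/g(x))_+\in[0,1]$ and $F=\lambda\sum_it_i(1-Z_i)$. Under $Q_b(x,\cdot)$, $F$ has mean zero. Its $j$th difference is at most $C(At)_j$, so (8) gives, for $0<a\le c$,
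$$\log\mathbb Ee^{aF}\le Ca^2\lambda\|t\|^2 .$$
Under the tilted law $\omega=fQ_b(x,\cdot)/g(x)$, $Z_i$ has mean $g(x^i)/g(x)$. Thus $\mathbb E_\omega F=\lambda\|t\|^2$. By entropy duality and Jensen's inequality,
$$(a-Ca^2)\lambda\|t\|^2\le\mathrm{KL}(\omega\|Q_b(x,\cdot))\le\log\frac{Q_b(f^2)(x)}{g(x)^2}.$$
Choose $a$ small and note that $\|t\|^2=\Gamma_g(x)$. ∎

### A.3 Proof of Lemma 5.4

Let $f=\mu/\tilde\pi_b$, $g=\min(Q_bf,e^{\rho d/4})$ and $\mu'=g\tilde\pi_b$. By reversibility, $\mu'\le\mu Q_b$. The lost mass is at most $e^{-\rho d/4}\mathbb E_{\tilde\pi_b}(Q_bf)^2\le e^{-\rho d/8}$.

Write $R=R(\mu\|\tilde\pi_b)$ and $R'=R(\mu'\|\tilde\pi_{b'})$. Since $\mu'$ has mass at least $1/2$, we have $R'\ge-2$. Define the probability $\omega=e^{-R'}\mu'^2/\tilde\pi_{b'}$ and the function $W=\log(\tilde\pi_b/\tilde\pi_{b'})$. Truncation does not increase $\Gamma$, so Lemma 5.3 yields
$$e^R\ge\mathbb E_{\tilde\pi_b}\big[g^2e^{c\lambda\Gamma_g}\big]=e^{R'}\,\mathbb E_\omega e^{c\lambda\Gamma_g-W}.$$
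By Jensen's inequality,
$$R-R'\ge c\lambda\,\mathbb E_\omega\Gamma_g-\mathbb E_\omega W.\tag{9}$$

We compare each quantity with $\kappa=\mathrm{KL}(\omega\|\pi_b)+\lambda^2d$.

*The term $\Gamma_g$.* The function $\phi=\sqrt{\omega/\pi_b}$ equals $ge^G$ with $\mathrm{Lip}(G)\le C\lambda$. Therefore $\Gamma_\phi\le2\Gamma_g+C\lambda^2d$. Also $\|\phi\|_\infty^2\le e^{\rho d/2+C\lambda d}$. Assumption 5.2 and (6) give $\kappa\le C\,\mathbb E_\omega\Gamma_g+C\lambda^2d$.

*The term $W$.* By Lemma A.1(b,c), every $F$ satisfies
$$|\mathbb E_\omega F-\mathbb E_{\tilde\pi_{b'}}F|\le C\,\mathrm{Lip}(F)\sqrt{d\kappa}.$$
Since $\mathbb E_{\tilde\pi_{b'}}W\le0$ and $\mathrm{Lip}(W)\le C\delta$, we get $\mathbb E_\omega W\le C\delta\sqrt{d\kappa}$.

*The term $R'$.* The same reasoning applies to $\log(\pi_b/\tilde\pi_{b'})$. Together with (7), it gives
$$R'\le\mathrm{KL}(\omega\|\tilde\pi_{b'})\le\kappa+C\lambda\sqrt{d\kappa}\le C'\kappa .$$

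Substituting into (9) and using Young's inequality,
$$R-R'\ge c\lambda\kappa-C\lambda^3d-C\delta\sqrt{d\kappa}\ge c'\lambda R'-C'(\lambda^3+\delta^2/\lambda)d .\qquad∎$$

## Appendix B: The Annealing Phase

### B.1 Tracking

The increments $\delta_k=|b_k-b_{k-1}|$ are $\delta_1=\gamma\epsilon_0$ and $\delta_{k+1}=\gamma\lambda\epsilon_k$.

Start from $\mu_0=\pi_{b_0}$ and apply Lemma 5.4 repeatedly. This gives measures $\mu_k\le\mathrm{Law}(\bar X_k)$ that miss mass at most $ke^{-\rho d/8}$. Put $R_k=R(\mu_{k-1}\|\tilde\pi_{b_k})$. Lemma A.1(c) gives $R_1\le C\gamma^2\epsilon_1^2d$. By (5),
$$(1+c\lambda)R_{k+1}\le R_k+C\lambda\gamma^2\epsilon_k^2d .$$
Since $\epsilon_{k+1}=(1-o(\lambda))\epsilon_k$, induction gives
$$R_k\le C\gamma^2\epsilon_k^2d\quad(1\le k\le N),\qquad R(\mu_N\|\tilde\pi_{b_N})\le C\gamma^2\epsilon_N^2d,\tag{10}$$
where the last application uses $b'=b=b_N$. These bounds are $o(d)$, so the hypotheses of Lemma 5.4 persist.

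By Lemma A.1(d), for each $k\le N$ and each fixed $F$, w.h.p.
$$|F(\bar X_{k-1})-\mathbb E_{\tilde\pi_{b_k}}F|\le C\gamma\epsilon_kd\,\mathrm{Lip}(F).\tag{11}$$
The same holds with $\pi_{b_k}$ in place of $\tilde\pi_{b_k}$.

### B.2 The Response Function

For integers $t\ge0$, define
$$D_{b,t}=\lambda^{-1}Q_b^t(Q_b-I)U,\qquad\chi_{b,t}=\partial_bD_{b,t}.$$
Thus $D_{b,t}$ is the rescaled expected energy drift after $t$ steps. It has mean zero under $\tilde\pi_b$.

**Lemma B.1.** There is $c_0\in(0,1/2)$ such that, for $b\in\mathcal I$:

(a) $\mathrm{Lip}(D_{b,t})+\mathrm{Lip}(\chi_{b,t})\le Ce^{C\lambda t}$, and $\mathrm{Lip}((Q_b-I)\ell_b)\le C\lambda^2$.

(b) $\mathbb E_{\tilde\pi_b}\chi_{b,t}\ge-Ce^{C\lambda t}\Lambda^{-3}d$ for all $t$.

(c) $\mathbb E_{\tilde\pi_b}\chi_{b,t}\ge cd$ if $\lambda t\le c_0$.

*Proof.* (a) Extend functions on $\Theta$ multilinearly to $[-1,1]^d$, and set
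$$[F]=\max_j\|\partial_jF\|_\infty+\max_j\sum_l\|\partial_j\partial_lF\|_\infty .$$
Derivatives in distinct coordinates are averages of the corresponding derivatives of any smooth extension. So any smooth extension may be used to bound $[F]$.

Let $v_i=-2x_ip_i/\lambda$ on $\Theta$. This is a smooth function of $(x_i,H_i,b)$, with derivatives bounded uniformly in $\lambda$. Hence
$$|v_i|\le C,\qquad|\partial_jv_i|\le CA_{ij},\qquad|\partial_j\partial_lv_i|\le CA_{ij}A_{il},$$
and likewise for $\partial_bv_i$. The same reasoning gives $[\ell_b]\le C\lambda$.

The multilinear map $\Phi(x)=x+\lambda v(x)$ sends each vertex to the mean of its proposal, so it preserves the cube. By independence, $Q_bF=F\circ\Phi$ on $\Theta$. The chain rule gives
$$\partial_j(F\circ\Phi)=(\partial_jF)(\Phi)+\lambda\sum_i(\partial_iF)(\Phi)\,\partial_jv_i,$$
$$\partial_j\partial_l(F\circ\Phi)=\sum_{i,i'}(\partial_i\partial_{i'}F)(\Phi)\,\partial_j\Phi_i\,\partial_l\Phi_{i'}+\lambda\sum_i(\partial_iF)(\Phi)\,\partial_j\partial_lv_i,$$
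$$(\partial_bQ_b)F=\lambda\sum_i(\partial_iF)(\Phi)\,\partial_bv_i .$$
Since $A$ has bounded row and column sums, it follows that for $\mathcal T\in\{Q_b-I,\ \partial_bQ_b\}$,
$$[Q_bF]\le(1+C\lambda)[F],\qquad\mathrm{Lip}(Q_bF)\le(1+C\lambda)\,\mathrm{Lip}(F),$$
$$\mathrm{Lip}(\mathcal TF)\le C\lambda[F],\qquad\|\mathcal TF\|_\infty\le C\lambda d\,\mathrm{Lip}(F).\tag{12}$$

We have $D_{b,0}=H^\top v+\frac\lambda2v^\top Jv$, so $[D_{b,0}]+\mathrm{Lip}(\chi_{b,0})\le C$. Part (a) now follows by induction from
$$D_{b,t+1}=Q_bD_{b,t},\qquad\chi_{b,t+1}=Q_b\chi_{b,t}+(\partial_bQ_b)D_{b,t}.\tag{13}$$

(b) Differentiating $\mathbb E_{\tilde\pi_b}D_{b,t}=0$ in $b$ gives
$$\mathbb E_{\tilde\pi_b}\chi_{b,t}=\lambda^{-1}\langle U,Q_b^t(I-Q_b)U\rangle_{\tilde\pi_b}-\mathrm{Cov}_{\tilde\pi_b}(\partial_b\ell_b,D_{b,t}).$$
Because $\alpha\to0$, the matrix $\beta J+I/\alpha$ is positive semidefinite. By the Schur product theorem, so is the kernel (1). The spectrum of $Q_b$ therefore lies in $[0,1]$, and the first term is nonnegative.

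Lemma A.1(d) gives $\mathrm{Var}_{\tilde\pi_b}F\le C(\lambda d\,\mathrm{Lip}(F))^2$. So the covariance is at most $Ce^{C\lambda t}\lambda^3d^2$, and (5) gives the claim.

(c) Since $\partial_bv_i=2H_ip_i(1-p_i)/\lambda$ on $\Theta$, we have $\chi_{b,0}\ge c\|H\|^2-C\lambda d$. By (12) and (13), $\|\chi_{b,t}-\chi_{b,0}\|_\infty\le C\lambda td$ when $\lambda t\le1$. It remains to show $\mathbb E_{\tilde\pi_b}\|H\|^2\ge cd$.

Write $\mathbb E_{\pi_b}\|H\|^2=ad$. The log-Sobolev inequality for the uniform measure gives
$$\mathrm{KL}(\pi_b\|\pi_0)\le C\,\mathbb E_{\pi_b}\sum_i(1-e^{-bx_iH_i})^2\le C'ad .$$
The function $\|H\|^2$ is $C$-Lipschitz. Bounded differences under $\pi_0$ and entropy duality give
$$d/B\le\|h\|^2+\|J\|_F^2=\mathbb E_{\pi_0}\|H\|^2\le(a+C\sqrt a)\,d .$$
Hence $a\ge c$. Passing from $\pi_b$ to $\tilde\pi_b$ changes the mean by $O(\lambda d)$. ∎

### B.3 Proof of Lemma 5.5

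Fix $k\le N$ and a constant $T\ge1$, chosen at the end. Only constants marked with $T$, the $o(1)$ terms and the failure probabilities may depend on it. Let $n_T=\lceil T/\lambda\rceil$ and
$$\mathcal W=\{j\ge1:\ k-n_T<j\le k\}.$$
Since $\gamma\to0$, we have $\epsilon_k\le\epsilon_{j-1}\le2\epsilon_k$ for $j\in\mathcal W$.

Put $Y_j=D_{b_j,k-j}(\bar X_{j-1})$ and $G_j=\int_{b_{j-1}}^{b_j}\chi_{b,k-j}\,db$. For $j\ge2$ we have $Y_j-Y_{j-1}=G_j(\bar X_{j-1})+\xi_j$, where
$$\xi_j=D_{b_{j-1},k-j}(\bar X_{j-1})-Q_{b_{j-1}}D_{b_{j-1},k-j}(\bar X_{j-2})$$
is a martingale difference. Summing,
$$D_{b_k,0}(\bar X_{k-1})=Y_*+\sum_{j\in\mathcal W}G_j(\bar X_{j-1})+\sum_{j\in\mathcal W,\ j\ge2}\xi_j .\tag{14}$$
Here $Y_*=Y_{k-n_T}$ if $k>n_T$, and $Y_*=D_{b_0,k-1}(\bar X_0)$ otherwise.

*Noise.* By (8) and Lemma B.1(a), $\log\mathbb Ee^{a\sum\xi_j}\le C_Ta^2d$ for $|a|\le1/C_T$. So $|\sum\xi_j|\le\lambda d$ w.h.p.

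*Memory.* If $k\le n_T$, Lemma A.1(c,d) gives $|Y_*|\le C_T\lambda d$ w.h.p.

Otherwise let $b=b_{k-n_T}$. Obtain $X'$ from $\bar X_{k-n_T-1}$ by $n_T$ steps of the fixed kernel $Q_b$, so that
$$Y_*=\mathbb E[D_{b,0}(X')\mid\bar X_{k-n_T-1}].$$
By (10) and Lemma 5.4 with $\delta=0$, the law of $X'$, less mass $e^{-cd}$, has divergence at most $C(e^{-cT}\gamma^2\epsilon_k^2+\lambda^2)d$ from $\tilde\pi_b$. By Lemma A.1(d),
$$|D_{b,0}(X')|\le C(e^{-cT}\gamma\epsilon_k+\lambda)d$$
except with probability $2e^{-\lambda^2d}$. By Markov's inequality, the conditional probability of this exception is w.h.p. at most $\lambda$. Since $|D_{b,0}|\le Cd$, the same bound holds w.h.p. for $|Y_*|$, with a larger $C$.

*Response.* Apply (11) to $G_j$, which is $C_T\delta_j$-Lipschitz. For $b$ between $b_{j-1}$ and $b_j$, Lemma A.1(b,c) shows that the means of $\chi_{b,k-j}$ under $\tilde\pi_{b_j}$ and $\tilde\pi_b$ differ by at most $C_T\gamma d$. Lemma B.1(b,c) then gives, w.h.p.,
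$$\sigma G_j(\bar X_{j-1})\ge\delta_jd\,\big(c\,\mathbf 1\{\lambda(k-j)\le c_0\}-o(1)\big).$$
The increments $\delta_j$ in the window sum to at most $C_T\gamma\epsilon_k$. Those with $\lambda(k-j)\le c_0$ sum to at least $c_0\gamma\epsilon_k$. Indeed, either they include $\delta_1$, or there are at least $c_0/\lambda$ of them, each at least $\gamma\lambda\epsilon_k$.

Inserting the three estimates into (14) and using (5),
$$\sigma D_{b_k,0}(\bar X_{k-1})\ge\big(c-Ce^{-cT}-o(1)\big)\gamma\epsilon_kd .$$
Choose $T$ large and take a union bound over $k$. ∎

### B.4 Proof of Theorem 5.6, Parts i and ii

Consider step $k\le N$ of the unadjusted chain, with $b=b_k$. The function $(Q_b-I)\ell_b$ has mean zero under $\tilde\pi_b$. By (11) and Lemma B.1(a), its value at $\bar X_{k-1}$ is w.h.p. $O(\lambda^2\gamma\epsilon_kd)$.

Both $U$ and $\ell_b/\lambda$ are $C$-Lipschitz. Fix a small constant $a>0$. By (8), each of their increments differs from its conditional mean by more than $a\lambda\gamma\epsilon_kd$ with probability at most
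$$2\exp(-ca^2\lambda\gamma^2\epsilon_k^2d)\le2\exp(-ca^2\Lambda^{3/2}).$$
Combining this with Lemma 5.5, w.h.p. for all $k\le N$,
$$(1-b_k)\Delta U-\Delta\ell_{b_k}\ge\lambda\gamma\epsilon_kd\,(c\epsilon_k-C\lambda)>0 .$$
Drive $X$ and $\bar X$ with the same proposals while they agree. On this event, (2) equals $1$ at every step, so the chains agree up to time $N$. This proves part i, and part ii follows from (11). ∎

## Appendix C: Proof of Theorem 5.6, Part iii

Let $Q=Q_1$ and $\ell=\ell_1$, and let $P$ be the adjusted kernel. Norms and inner products refer to $\pi$. The argument follows the spectral profile method (Goel et al., 2006). Define
$$\mathcal D(f)=\sum_{x,y}\pi(x)Q(x,y)\big(f(y)-f(x)\big)^2 .$$

**Step 1: A bounded density.** We have $\epsilon_N\le2\epsilon_*$. By (10), Lemma A.1(c) and Cauchy–Schwarz, every set satisfies $\mu_N(\mathcal A)\le e^{C\epsilon_*^2d}\pi(\mathcal A)^{1/4}$.

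Take $\mathcal A=\{\mu_N>M\pi/2\}$ with $M=\exp(C'd^{1/3}\Lambda^3)$ and $C'$ large, so that $\pi(\mathcal A)\le2/M$. Remove this set and normalize. By part i, $\mathrm{Law}(X_N)$ is within $e^{-c\Lambda^{3/2}}$ in total variation of a probability $f_0\pi$ with $f_0\le M$.

**Step 2: Rejections cost little.** We claim that every real $f$ satisfies
$$\mathcal D(f)\le C\langle f,(I-P)f\rangle+e^{-c\Lambda^3}\|f\|_2^2+e^{-cd^{1/3}\Lambda^4}\|f\|_\infty^2 .\tag{15}$$

Let $\mathcal G=\{|(Q-I)\ell|\le1\}$. Both $\pi$ and $\pi Q$ have divergence at most $C\lambda^2d$ from $\tilde\pi_1$. Lemma B.1(a) and Lemma A.1(d), with $r=c/(\lambda^2d)$, give
$$\pi(\mathcal G^c)+\pi Q(\mathcal G^c)\le e^{-cd^{1/3}\Lambda^4}.$$
Pairs with an endpoint outside $\mathcal G$ thus contribute the third term of (15). Pairs with $\Delta\ell\le2$ have $P\ge e^{-2}Q$ and contribute the first.

For $x\in\mathcal G$ and $1\le t\le c/\lambda$, (8) gives
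$$\sum_yQ(x,y)\,e^{|\Delta\ell|}\,\mathbf 1\{|\Delta\ell|>2\}\le2e^{2-t+Ct^2\lambda^3d}.$$
This is at most $e^{-c\Lambda^3}$ when $t$ is a small multiple of $\Lambda^3$. For the remaining pairs, bound $(f(y)-f(x))^2$ by $2f(x)^2+2f(y)^2$. Apply the last estimate at $x$ to the first summand. Apply it at $y$ to the second, using $\pi(x)Q(x,y)=\pi(y)Q(y,x)e^{\Delta\ell}$. This proves (15).

**Step 3: A lower bound on $\mathcal D$.** Let $0\le f\le M$, with $\mathbb E_\pi f=1$ and $V=\mathrm{Var}_\pi f\ge e^{-\Lambda^2}$. Put $g=Qf$. Then $\|f-g\|_2^2\le\mathcal D(f)$.

Lemma 5.3 gives $c\lambda g^2\Gamma_g\le Q(f^2)-g^2$, and the $\pi$-mean of the right side is at most $\mathcal D(f)$. By (6) and Assumption 5.2,
$$\mathrm{Ent}_\pi(g^2)\le C\mathcal D(f)/\lambda+e^{-\rho d/2}.\tag{16}$$
Since $V\le2\,\mathrm{Var}_\pi g+2\mathcal D(f)$, (7) gives $\mathcal D(f)\ge c\lambda V$.

Suppose now that $v=V+1$ exceeds a large constant and $\mathcal D(f)\le v/100$. The set $\mathcal A=\{f\ge v/2\}$ has $\pi(\mathcal A)\le2/v$ and $\|f\mathbf 1_{\mathcal A}\|_2^2\ge v/2$. Hence $\|g\mathbf 1_{\mathcal A}\|_2\ge0.6\sqrt v$, while $\|g\|_2\le1.1\sqrt v$. So the probability $g^2\pi/\|g\|_2^2$ gives $\mathcal A$ mass at least $1/4$, and
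$$\mathrm{Ent}_\pi(g^2)\ge\|g\|_2^2\big(\tfrac14\log\tfrac v2-\log2\big)\ge cv\log v .$$
Using (16), in all cases
$$\mathcal D(f)\ge cV\min\{1,\ \lambda\log(2+V)\}.\tag{17}$$

**Step 4: Iteration.** The matrix $\pi(x)P(x,y)$ is a nonnegative diagonal matrix plus a positive multiple of the entrywise product of (1) with $\min(e^{-\ell(x)},e^{-\ell(y)})$. Both factors are positive semidefinite, so $P$ is too. Therefore $\mathrm{Var}_\pi(Pf)\le V-\langle f,(I-P)f\rangle$.

Apply (15) to $f-1$. Its two error terms are negligible against (17), so
$$\mathrm{Var}_\pi(Pf)\le V\exp\big(-c\min\{1,\ \lambda\log(2+V)\}\big).$$
Iterate from $f_0$, noting that $P^jf_0\le M$. Then $\log V$ falls below $1/\lambda$ in $O(\log M)$ steps, below $1$ in a further $O(\Lambda/\lambda)$ steps, and below $-\Lambda^2$ in a further $O(\Lambda^2/\lambda)$ steps. The total is $O(d^{1/3}\Lambda^3)\le s-N$.

The total variation distance from $f\pi$ to $\pi$ is at most $\sqrt V$, which proves the claim at time $s$. Later kernels preserve $\pi$, so they cannot increase the distance. ∎

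## Appendix D: Proof of Theorem 6.1

Put $\vartheta=1/(q-1)\le1/100$, $g=4.5u-4$ and $z=m+g$. A latch spin has field $H_i=K(z-x_i/n)$. A driver spin has field $K(2+4.5\vartheta m)\in[1.9K,2.1K]$. Assumption 5.1 holds with $B=10K$ for $K\ge1$. We choose $q$ first, independently of $K$.

### D.1 Part i

As in Huang et al. (2024), we derive a weak inequality from closeness to a measure satisfying a full one. We use the following result of Marton (2015, Theorem 2 and Lemma 1).

> Suppose that all single-site conditional probabilities of $\nu$ are at least $a>0$. Suppose that flipping spin $j$ changes the conditional law of spin $i$ by at most $\mathsf A_{ij}$ in total variation, where $\|\mathsf A\|_{\rm op}\le1-a$. Then $\mathrm{Ent}_\nu(f^2)\le C(a)\,\mathcal E_\nu(f)$ for all $f$.

**Locating $\pi_b$.** Let $\tau=bK$, and let $\Sigma(m)$ be the entropy of a spin with mean $m$. Up to polynomial factors, the $\pi_b$-weight of $(u,m)$ is proportional to $e^{n\mathcal F_\tau}$, where
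$$\mathcal F_\tau=\vartheta^{-1}\big(2\tau u+\Sigma(u)\big)+\tau\big(\tfrac12m^2+gm\big)+\Sigma(m).$$

If $\tau<1$ or $g>0$, the last two terms have a unique maximizer $m_*(\tau,g)$. It is continuous and satisfies $\tau\,\mathrm{sech}^2(\tau(m_*+g))<1$. For $\tau<1$ this is strict concavity. For $\tau\ge1$ and $g>0$, the maximizer is the positive root of $m=\tanh(\tau(m+g))$, where the concave right side crosses the diagonal with slope below one.

The curve $g_\tau=4.5\tanh(2\tau)-4$ stays in this region, because $g_\tau>0.3$ for $\tau\ge1$. Also $m_*(\tau,g)\to1$ as $\tau\to\infty$, uniformly in $g\ge0.2$. Let $z_\tau=m_*(\tau,g_\tau)+g_\tau$. By compactness and this limit, there is an absolute $r\in(0,0.1)$ such that
$$\tau\,\mathrm{sech}^2(\tau z)\le1-r\qquad\text{for all }\tau\ge0\text{ and }|z-z_\tau|\le r.\tag{18}$$

Every maximizer of $\mathcal F_\tau$ satisfies
$$u=\tanh\big(\tau(2+4.5\vartheta m)\big)=\tanh(2\tau)+O(\vartheta),$$
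uniformly in $\tau\ge0$. For $\vartheta$ below an absolute constant, it therefore has $m=m_*(\tau,g)$ and $|z-z_\tau|\le r/2$. For fixed $q$ and $K$, compactness now gives
$$\pi_b(|z-z_\tau|>r)\le e^{-cd}\qquad\text{uniformly in }b\in[0,1].\tag{19}$$

**A nearby measure.** We have $\frac12m^2+gm=\frac12z^2-\frac12g^2$. Let $\Psi$ equal $z^2/2$ on $[z_\tau-r,z_\tau+r]$, continued by its tangent lines. Define $\nu_b\propto e^G$ with
$$G=\tau\big[2(d-n)u+n\big(\Psi(z)-\tfrac12g^2\big)\big].$$
Since $\Psi\le z^2/2$, with equality on that interval, (19) gives $\|\nu_b-\pi_b\|_{TV}\le2e^{-cd}$.

For a latch spin, $\partial_iG=\tau\Psi'(z)$ lies in $\tau[z_\tau-r,z_\tau+r]$. For a driver spin, $\partial_iG\ge\tau$ when $\vartheta$ is small. The mixed derivatives are bounded in absolute value by $\tau/n$, $4.5\tau\vartheta/n$ and $21\tau\vartheta^2/n$ for latch–latch, latch–driver and driver–driver pairs.

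The influence of $j$ on $i$ is at most $\sup\mathrm{sech}^2(\partial_iG)\cdot\sup|\partial_i\partial_jG|$, with suprema over the solid cube. By (18), the three kinds of influence are at most $(1-r)/n$, $C\vartheta/n$ and $C\vartheta^2/n$, with $C$ absolute. Hence
$$\|\mathsf A\|_{\rm op}\le1-r+C\sqrt\vartheta\le1-r/2$$
once $q$ is large. Fix such a $q$. Marton's theorem gives a log-Sobolev inequality for $\nu_b$, with a constant depending only on $K$.

Finally, let $\|f\|_\infty=1$. Passing from $\nu_b$ to $\pi_b$ changes $\mathcal E(f)$ by $O(de^{-cd})$. It changes $\mathrm{Ent}(f^2)$ by $O(e^{-cd/2})$, because $t\log t$ is bounded and $\frac12$-Hölder on $[0,1]$. Assumption 5.2 follows. ∎

### D.2 Part ii

Choose $K$ so that $e^2q\,e^{-\eta K/2}\le10^{-4}$. Constants may now depend on $q$ and $K$. Define
$$\phi=\min\{m+10u,\ m+0.9\},\qquad W=e^{n\phi}.$$

**Claim.** For every permitted kernel and every $x$ with $\phi(x)\le0.05$, there is a set of *ordinary* proposals, of probability at least $1-e^{-cd}$, such that the next state $X'$ satisfies
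$$\mathbb E_x[W(X');\ \text{ordinary}]\le(1+e^{-cd})W(x)+1.\tag{20}$$

Let $a_i=-2x_iH_i(x)$, so that $w_i=\lambda e^{\beta a_i}$ with $\lambda\le1$. Take the linear form that attains the minimum in $\phi(x)$, using the first in case of a tie. Let $\Delta_i$ be the change in $n$ times this form when spin $i$ flips. Then $|\Delta_i|\le2$. Flipping a set $S$ gives a state $x^S$ with $W(x^S)\le W(x)e^{\Delta(S)}$, where $\Delta(S)=\sum_{i\in S}\Delta_i$. Define $a(S)$ likewise.

Let $\mathcal P$ be the set of positive latch spins. They have $\Delta_i=-2$ and common values $a_+,w_+,p_+$.

- If $u\le0.09$, then $z\le-2.5$. So $a_+\ge5K$, and every other $a_i$ is at most $4.2K$.
- If $u>0.09$, then $m\le-0.85$ and $z\le-0.35$. So $a_+\ge0.7K$, and driver spins have $\Delta_i=0$.

In both cases,
$$\text{each }i\notin\mathcal P\text{ has either }a_i\le a_+-K/2,\ \text{ or both }\Delta_i=0\text{ and }a_i>0.\tag{21}$$
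Moreover, negative latch spins have $a_i\le-K/2$, so they flip with probability at most $0.01$.

*Case 1: $m<-0.95$ or $p_+\ge0.99$.* The proposed value of $m$ has mean at most $-0.93$. By Hoeffding's inequality, the proposal has $W\le1$ with probability $1-e^{-cd}$. This gives (20).

In the remaining cases, $|\mathcal P|\ge n/40$ and $p_+\ge w_+/100$. Note that $(1-e^{-2})/40>1/50$. Let $\lambda_0>0$ be a small constant, fixed in Case 3.

*Case 2: the step is unadjusted, or $\lambda\ge\lambda_0$.* By (21), the proposed set $S$ satisfies
$$\log\mathbb Ee^{\Delta(S)}\le\sum_ip_i(e^{\Delta_i}-1)\le p_+\Big(-\frac n{50}+100e^2d\,e^{-\eta K/2}\Big)\le-\frac{np_+}{100}.$$
This proves (20) for an unadjusted step. If $\lambda\ge\lambda_0$, then $p_+\ge\lambda_0/2$. By Markov's inequality, $\Delta(S)\le0$ with probability $1-e^{-cd}$, and (20) follows whatever the filter does.

*Case 3: the step is adjusted and $\lambda<\lambda_0$.* Call $S$ ordinary if $|S|\le\sqrt{\lambda_0}\,d$. For $t\in[0,1]$ and small $\lambda_0$,
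$$\sum_{S\text{ not ordinary}}\lambda^{|S|}e^{ta(S)}\le e^{-\sqrt{\lambda_0}d}\prod_i\big(1+e\lambda e^{ta_i}\big)\le e^{-cd}.\tag{22}$$
Taking $t=\beta$ bounds the probability that the proposal is not ordinary.

Since $|J_{ij}|\le C/d$, we have $\Delta U=a(S)+O(|S|^2/d)$. Also $\Delta\ell_b=O(\lambda|S|)$. By (2), the probability of moving to $x^S$, for ordinary $S\neq\emptyset$, is within a factor $e^{\zeta|S|}$ of
$$e^{-\ell_b(x)}\lambda^{|S|}\min\big\{e^{\beta a(S)},\ e^{(1-\beta)a(S)}\big\},\qquad\zeta=C\sqrt{\lambda_0}.$$

Put $t=\min(\beta,1-\beta)\ge\eta$ and $y_i=\lambda e^{ta_i}$. The minimum above is at most $e^{ta(S)}$, with equality when every $i\in S$ has $a_i>0$. We sum the transition probabilities against $e^{\Delta(S)}-1$, using the upper bound for the first term and these sets alone for the second. With (22), this gives
$$\frac{\mathbb E_x[W(X');\text{ordinary}]}{W(x)}\le1+e^{-\ell_b(x)}\Big[\prod_i\big(1+y_ie^{\Delta_i+\zeta}\big)-\prod_{i:\,a_i>0}\big(1+y_ie^{-\zeta}\big)\Big]+e^{-cd}.$$
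By (21), the logarithm of the ratio of the two products is at most
$$\sum_iy_ie^{\Delta_i}-\sum_{i:\,a_i>0}y_i+C\zeta\lambda d\ \le\ \lambda e^{ta_+}\Big(-\frac n{50}+e^2d\,e^{-\eta K/2}\Big)+C\zeta\lambda d .$$
This is negative when $\lambda_0$ is small, which proves the claim.

**Conclusion.** By Hoeffding's inequality, a uniform start has $\phi(X_0)\le0.025$ with probability $1-e^{-cd}$. Let $\mathcal A_k$ be the event that this holds, that the first $k$ proposals are ordinary, and that $\phi(X_j)\le0.05$ for all $j<k$.

The claim holds conditionally on the past, so for $k\le e^{cd}$,
$$\mathbb E[W(X_k);\mathcal A_k]\le e\,(e^{0.025n}+k).$$
Apply Markov's inequality at level $e^{0.05n}$, and take a union bound over times and non-ordinary proposals. For a small $c'>0$, with probability $1-e^{-c'd}$ we have $\phi(X_k)\le0.05$ for all $k\le e^{c'd}$. On this event $z\le-0.35$ throughout.

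Under $\pi$, however, (19) gives $z\ge z_K-r>0$ with probability $1-e^{-cd}$. The total variation bound follows. ∎
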